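\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\psel}{p_{\mathrm{sel}}}

\title{Selective dominance is the sign of one integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A p-value with a conditional null density is selectively dominant if every selection rule leaves it stochastically larger than a uniform variable selected by the same rule. \citet{Sood} introduced this notion and proved two main theorems about it. The first gives an explicit correction that makes such a p-value valid after selection. The second characterizes selective dominance through monotonicity of the null density. We give a short, self-contained proof of both, allowing arbitrary randomized selection and a conditioning vector. Selective dominance and validity of the correction each say that one and the same integral is non-positive, and both directions of the characterization can be read off that integral. Assuming only a conditional null density, the proof also gives a converse to the first theorem and removes a continuity assumption from the second. Its ingredients are classical.
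\end{abstract}

\section{Introduction}

A p-value that is reported because of how it turned out need not remain valid. \citet{Sood} corrects for any known selection rule by comparing the p-value with a uniform variable that has passed through the same rule. That paper's methods for winners, rank verification and combination tests rest on its Theorem~1, which justifies the correction, and its Theorem~2, which identifies the p-values that qualify.

In this paper we derive both theorems from a single identity. The complete argument is in Appendix~\ref{sec:proofs}. It uses no result from \citet{Sood} or from the theory of stochastic orders.

\subsection{Motivation}

Suppose that a null p-value has density $f$ equal to $1/2$, $3/2$ and $1$ on the three successive thirds of $[0,1]$. This p-value is valid. Now select it only when $p\ge 1/3$. The natural correction rescales the selected window, giving $\psel=(3p-1)/2$, and it fails:
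\[
P(\psel\le 1/2\mid p\ge 1/3)=\frac{1/2}{5/6}=\frac12+\frac1{10}.
\]
The cause is that $f$ exceeds its average over the window, which is $m=5/4$, on the rejection region $[1/3,2/3]$. The surplus is $\int_{1/3}^{2/3}(f-m)=1/12$. Dividing by the selection probability $5/6$ gives the excess error $1/10$.

The same accounting works when $p=y$ is selected with any probability $s(y)$. The surplus becomes
\[
D(x)=\int_0^x s(y)\,\{f(y)-m\}\,dy,
\]
where $m$ is the $s$-weighted average of $f$. A non-decreasing density is first below its average and then above it, so $D$ is never positive. When $s$ is the indicator of a window, $D$ is the height of the distribution function above its chord, so non-positivity for all windows is convexity.

\subsection{Our contributions}

Like \citet{Sood}, we assume throughout that under each null distribution the p-value has a conditional density given a random vector $Z$.

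\medskip
\noindent\textbf{Error control} (Section~\ref{sec:dominance})\textbf{:} The gap in the inequality defining selective dominance equals the excess Type~I error of the corrected p-value (Lemma~\ref{lem:identity}). This gives Theorem~1 of \citet{Sood}, including its equality case. It also shows that the dominance inequality is necessary for validity given $Z$ and selection.

\medskip
\noindent\textbf{Characterization} (Section~\ref{sec:characterization})\textbf{:} The two observations about $D$ above give the two halves of Theorem~2 of \citet{Sood}. The converse half needs no continuity of the density. It uses only a fixed countable family of selection rules, none depending on $Z$.

\medskip
For completeness, Appendix~\ref{sec:onesided} verifies the monotonicity condition for one-sided tests in monotone likelihood ratio families. The two theorems do not depend on that appendix.

\subsection{Related work}

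Conditional selective inference was developed by \citet{Lee} and \citet{Fithian}, among others. Weighting a density by the selection probability is the standard way to describe randomized selection \citep{Tian}. The definition of selective dominance, the correction \eqref{eq:psel} in this generality, and the two theorems are due to \citet{Sood}. We know of no other proof of these theorems as stated there.

The closest earlier mathematics concerns the likelihood ratio order. Its equivalence with stochastic order of conditional distributions goes back at least to \citet{Whitt}; see also \citet{Keilson}. \citet[Theorem~1 and Lemma~5]{Dumbgen} prove this equivalence for any two laws on the line, and show that intervals with endpoints in a dense set suffice. Without $Z$ and for non-random selection, Theorem~\ref{thm:density} is a special case of their result, and our use of rational windows is the same idea. Arguing from a single sign change is also classical \citep[see][Section~3.4]{Lehmann}. Our contribution is the shorter route to Sood's theorems, and we claim no new fact about stochastic orders.

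For selection by a threshold, \citet{Zhao} and \citet{Ellis} observe that a convex null distribution function keeps the rescaled p-value valid. \citet{Zhao} describe this through chords from the origin, and note that convexity is not necessary for thresholds alone. They also derive the density in Proposition~\ref{prop:mlr} for continuous exponential families. The randomized p-value of that proposition is studied by \citet[Appendix~B.1]{Lei}, and the coupling in our proof is the distributional transform \citep{Ruschendorf}.

\section{Selectively dominant p-values}

Let $p$ take values in $[0,1]$, let $Z$ be a random vector, and let $H_0$ be a set of distributions. Our standing assumption, also made in both theorems of \citet{Sood}, is
\begin{equation}\tag{A}\label{eq:A}
\text{under every $P\in H_0$, $p$ has a conditional density $f_z(x)$ given $Z=z$.}
\end{equation}
As usual, $f_z(x)$ is taken jointly measurable and conditional distributions are regular versions. We write $\nu$ for the law of $Z$. Both $f_z$ and $\nu$ may depend on $P$.

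\subsection{Selective dominance and error control}
\label{sec:dominance}

A \textbf{selection function} is a Borel function $s(x,z)$ with values in $[0,1]$. Let $U$ be uniform on $[0,1]$ and independent of $Z$. The indicators $S$ and $S'$ record whether $p$ and $U$ are selected:
\[
P(S=1\mid p,Z)=s(p,Z),\qquad P(S'=1\mid U,Z)=s(U,Z).
\]
Probabilities conditional on a null event are set to zero, so the inequalities below are trivial when $P(S=1)=0$.

\begin{definition}[Selective dominance; \citealp{Sood}]
Under \eqref{eq:A}, $p$ is \textbf{selectively dominant given $Z$} if, for every $P\in H_0$ and every selection function,
\begin{equation}\label{eq:dom}
P(p\le x\mid Z,S=1)\le P(U\le x\mid Z,S'=1)\quad\text{for all $x\in[0,1]$, a.s.\ given $S=1$.}
\end{equation}
\end{definition}

The original definition also asks that $p$ be a valid p-value given $Z$. This is the case $s\equiv1$ of \eqref{eq:dom}.

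\begin{theorem}[Error control]\label{thm:error}
Assume \eqref{eq:A}, and fix $P\in H_0$ and a selection function $s$. The selective p-value
\begin{equation}\label{eq:psel}
\psel=\frac{\int_0^p s(y,Z)\,dy}{\int_0^1 s(y,Z)\,dy}
\end{equation}
is well defined a.s.\ given $S=1$, and \eqref{eq:dom} holds if and only if
\begin{equation}\label{eq:cond}
P(\psel\le t\mid Z,S=1)\le t\quad\text{for all $t\in[0,1]$, a.s.\ given $S=1$.}
\end{equation}
In particular, if $p$ is selectively dominant given $Z$, then \eqref{eq:cond} holds, and so does
\begin{equation}\label{eq:marg}
P(\psel\le t\mid S=1)\le t\quad\text{for all $t\in[0,1]$.}
\end{equation}
If $P(S=1)>0$ and $P(p\le t\mid Z)=t$ for all $t\in[0,1]$, a.s.\ given $S=1$, then \eqref{eq:cond} and \eqref{eq:marg} are equalities.
\end{theorem}

To state the identity behind the theorem, define, with $0/0=0$,
\begin{gather*}
a(z)=\int_0^1 s(y,z)\,dy,\qquad b(z)=\int_0^1 s(y,z)f_z(y)\,dy,\qquad m(z)=\frac{b(z)}{a(z)},\\
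G_z(x)=\frac{\int_0^x s(y,z)\,dy}{a(z)},\qquad D_z(x)=\int_0^x s(y,z)\,\{f_z(y)-m(z)\}\,dy.
\end{gather*}
Since $a(z)=0$ forces $b(z)=0$, these make sense for every $z$. We always have $D_z(1)=0$, and $D_z\equiv0$ when $b(z)=0$. In this notation $\psel=G_Z(p)$.

\begin{lemma}[One integral]\label{lem:identity}
Assume \eqref{eq:A}, and fix $P\in H_0$ and $s$. For $\nu$-a.e.\ $z$ with $b(z)>0$, every $x\in[0,1]$, and $t=G_z(x)$,
\begin{equation}\label{eq:identity}
\begin{split}
\frac{D_z(x)}{b(z)}&=P(p\le x\mid Z=z,S=1)-P(U\le x\mid Z=z,S'=1)\\
&=P(\psel\le t\mid Z=z,S=1)-t.
\end{split}
\end{equation}
Moreover, each of \eqref{eq:dom} and \eqref{eq:cond} is equivalent to
\begin{equation}\label{eq:sign}
D_z\le0\ \text{ on $[0,1]$, for $\nu$-a.e.\ $z$.}
\end{equation}
\end{lemma}

The lemma and Theorem~\ref{thm:error} are proved in Appendix~\ref{sec:proof1}. Condition \eqref{eq:sign} involves no conditioning on selection. Its exceptional set is null for $\nu$, which does not depend on $s$, so countably many selection functions can be handled at once.

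\subsection{Characterization and examples}
\label{sec:characterization}

\begin{theorem}[Non-decreasing density]\label{thm:density}
Under \eqref{eq:A}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $p$ is selectively dominant given $Z$.
\item For every $P\in H_0$, \eqref{eq:dom} holds for each window $s(x,z)=I(u\le x\le v)$ with rational $0\le u<v\le1$.
\item For every $P\in H_0$ and $\nu$-a.e.\ $z$, the density $f_z$ agrees Lebesgue-a.e.\ with a non-decreasing function $[0,1]\to[0,\infty]$.
\end{enumerate}
Also, $p$ is not selectively dominant given $Z$ if, under some $P\in H_0$, $f_z$ is continuous and fails to be non-decreasing for a set of $z$ of positive probability.
\end{theorem}

The implication (iii)$\Rightarrow$(i) and the last sentence contain Theorem~2 of \citet{Sood}. The proof is in Appendix~\ref{sec:proof2}.

A p-value that is exactly uniform given $Z$ satisfies (iii) trivially. The remaining examples of selective dominance in \citet[Section~2.2]{Sood} are one-sided tests. They follow from the next fact, proved in Appendix~\ref{sec:onesided}.

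\begin{proposition}\label{prop:mlr}
Let $P$ and $P_0$ be laws of the data with $dP/dP_0=g(T)$, where $T$ is a real statistic and $g:\mathbb R\to[0,\infty]$ is non-increasing. Let $R(t)=P_0(T>t)$, and let $V$ be uniform on $[0,1]$ and independent of the data. Then
\[
p=R(T)+V\{R(T-)-R(T)\}
\]
is uniform under $P_0$ and has a non-decreasing density under $P$.
\end{proposition}

\begin{example}[Monotone likelihood ratio families]
Suppose that the densities of $P_\theta$ have a common support, and that $dP_{\theta'}/dP_\theta$ is a non-decreasing function of $T$ whenever $\theta\le\theta'$. For $H_0:\theta\le\theta_0$, Proposition~\ref{prop:mlr} applies to every null $P_\theta$ with $P_0=P_{\theta_0}$. The one-sided p-value is therefore selectively dominant.
\end{example}

\begin{example}[Exponential families]
Consider an exponential family with natural parameter $\theta$ and sufficient statistics $T_1,\dots,T_n$. Given $T_{-i}=z$, the law of $T_i$ is proportional to $e^{\theta_it}\mu_z(dt)$, with $\mu_z$ free of $\theta$ \citep[Lemma~2.7.2]{Lehmann}. Take $H_0:\theta_i\le c$, where $c$ is a value of $\theta_i$ in the family. The conditional likelihood ratio of a null law to the boundary law is proportional to $e^{(\theta_i-c)t}$, which is non-increasing. Applying Proposition~\ref{prop:mlr} for each $z$ shows that the conditional one-sided p-value is selectively dominant given $Z=T_{-i}$.
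\end{example}

\subsection{Comparison with earlier proofs}

The proof of error control in \citet[Appendix~D.1]{Sood} works with two conditioned probability measures. It needs three lemmas to compute with them and to move null sets between them. It then applies a generalized inverse of $G_z$, and treats equality by a further computation. Here both selected laws are written against the one measure $dx\,\nu(dz)$, and the three lemmas reduce to dividing by a marginal density and noting that $b>0$ implies $a>0$. Writing the level as $t=G_z(x)$ avoids the inverse. The result is an identity, so validity, its converse and the equality case come together.

For the characterization, \citet[Appendix~D.2]{Sood} proves sufficiency by bounding a ratio of integrals, with the vanishing cases set aside. Necessity is proved by choosing, for each offending $z$, two points, a radius, a density gap and a separating threshold, and building a selection function from them. Continuity is assumed in order to make these choices, and they must also be made measurably in $z$. Our proof makes no such choices.

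The general argument of \citet{Dumbgen} obtains sufficiency from a double integral. For necessity it passes from a cross-product inequality on adjacent intervals to the construction of a monotone density. It concerns two fixed laws conditioned on sets, so $Z$, randomized selection and Theorem~\ref{thm:error} would all have to be added to it. With a uniform reference law, the integral $D_z$ that proves Theorem~\ref{thm:error} already settles both directions. Sufficiency is the sign of its integrand, and necessity is the definition of convexity.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:identity} and Theorem~\ref{thm:error}}
\label{sec:proof1}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
By the definitions of $S$ and $S'$,
\begin{align*}
P(p\in dx,\ Z\in dz,\ S=1)&=s(x,z)f_z(x)\,dx\,\nu(dz),\\
P(U\in dx,\ Z\in dz,\ S'=1)&=s(x,z)\,dx\,\nu(dz).
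\end{align*}
The $z$-marginals are $b(z)\nu(dz)$ and $a(z)\nu(dz)$. So a statement about $Z$ holds a.s.\ given $S=1$ exactly when it holds for $\nu$-a.e.\ $z$ with $b(z)>0$. For these $z$ we also have $a(z)>0$. Dividing joint by marginal, the selected $p$ and the selected $U$ have conditional densities $sf_z/b$ and $s/a=sm/b$. Integrating their difference over $[0,x]$ gives the first equality in \eqref{eq:identity}.

For the second, note that $t=G_z(x)=P(U\le x\mid Z=z,S'=1)$. As $G_z$ is non-decreasing, the events $\{G_z(p)\le t\}$ and $\{p\le x\}$ can differ only when $p$ lies in the interval on which $G_z=t$. On that interval $s(\cdot,z)=0$ almost everywhere, so the density $sf_z/b$ gives it no mass. This proves \eqref{eq:identity}.

Finally, $G_z$ runs continuously from $0$ to $1$, so every level $t\in[0,1]$ occurs in \eqref{eq:identity}. Since $D_z\equiv0$ when $b(z)=0$, both \eqref{eq:dom} and \eqref{eq:cond} are equivalent to \eqref{eq:sign}.
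\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
We have just shown that $a(Z)>0$ a.s.\ given $S=1$, and that \eqref{eq:dom} is equivalent to \eqref{eq:cond}. Averaging \eqref{eq:cond} over $Z$ given $S=1$ yields \eqref{eq:marg}. In the uniform case, for $\nu$-a.e.\ $z$ with $b(z)>0$ we have $f_z=1$ almost everywhere, so $m(z)=1$ and $D_z\equiv0$. By \eqref{eq:identity}, equality holds in \eqref{eq:cond}, and hence in \eqref{eq:marg}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:density}}
\label{sec:proof2}

\begin{proof}
Fix $P\in H_0$. By Lemma~\ref{lem:identity} we may use \eqref{eq:sign} in place of \eqref{eq:dom}. The implication (i)$\Rightarrow$(ii) is trivial.

\medskip
\noindent(iii)$\Rightarrow$(i). Fix $s$, and fix $z$ as in (iii). We may take $f_z$ non-decreasing, since this changes no integral. Because $D_z(1)=0$,
\[
D_z(x)=\int_0^x s(y,z)\,\{f_z(y)-m(z)\}\,dy=\int_x^1 s(y,z)\,\{m(z)-f_z(y)\}\,dy.
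\]
If $f_z(x)\le m(z)$, the first integrand is non-positive. Otherwise the second is.

\medskip
\noindent(ii)$\Rightarrow$(iii). Let $F_z(x)=\int_0^x f_z(y)\,dy$. For the window $[u,v]$ and $x\in[u,v]$,
\[
D_z(x)=F_z(x)-F_z(u)-\frac{F_z(v)-F_z(u)}{v-u}\,(x-u).
\]
There are countably many rational windows. Thus, for $z$ outside one $\nu$-null set, $F_z$ lies on or below each of its chords over rational intervals. Being continuous, $F_z$ lies on or below all its chords, so it is convex. Its right derivative, extended to $x=1$ by its limit, is non-decreasing and equals $f_z$ almost everywhere. This is (iii).

\medskip
If $F_z$ is convex and $f_z$ is continuous, then $f_z=F_z'$ is itself non-decreasing. This proves the last assertion.
\end{proof}

\section{One-sided testing}
\label{sec:onesided}

\begin{proof}[Proof of Proposition~\ref{prop:mlr}]
For $0<x<1$ let $q(x)=\inf\{t:R(t)\le x\}$. This function is non-increasing, and right-continuity of $R$ gives
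\[
q(x)\le t\iff R(t)\le x.
\]
Let $W$ be uniform on $(0,1)$. By this equivalence, $q(W)$ has the law of $T$ under $P_0$, and $q(W)=t$ implies $W\in J_t=[R(t),R(t-)]$.

If $t$ is not an atom of $T$, then $J_t$ is a single point. If it is an atom, the nested events $\{q(W)=t\}$ and $\{W\in J_t\}$ both have probability $R(t-)-R(t)$, so they agree almost surely. In either case, given $q(W)=t$, the variable $W$ is uniform on $J_t$. By construction this is also the law of $p$ given $T=t$.

Hence, under $P_0$, the pair $(T,p)$ has the law of $(q(W),W)$. In particular $p$ is uniform under $P_0$, and for every Borel set $B\subseteq(0,1)$,
\[
P(p\in B)=E_{P_0}\big[g(T)\,I(p\in B)\big]=\int_B g(q(x))\,dx.
\]
The endpoints $0$ and $1$ carry no mass because $P\ll P_0$. The density $g\circ q$ is a composition of two non-increasing functions, so it is non-decreasing.
\end{proof}

\end{document}
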